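# When Is the Most Generative Bayesian Network Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier usually has many parameterizations, and it has been proposed to select the one of highest likelihood. We determine, for every directed acyclic graph and every choice of finite state spaces, whether this selection is always unique. The covering-parent condition used in earlier work is sufficient but not necessary. For two classes, the exact condition depends only on the graph and admits many structures on which the usual sub-normalization relaxation fails. For three or more classes, the condition is stricter and distinguishes binary from non-binary features. Whenever the condition holds, there is a single local optimum, and we give a convex program for it. Otherwise, some classifier and some data set have several global optima. For one fixed graph with four nodes, the optimal negative log-likelihood is NP-hard to approximate within any factor polynomial in the number of parameters.

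## 1. Introduction

A Bayesian network (BN) over a class variable and a set of features serves two purposes. Its class posterior is a classifier, and its joint distribution is a generative model. Discriminative criteria, such as the conditional likelihood or the margin, depend only on the posterior (Wettig et al., 2003; Guo et al., 2005). They leave part of the joint distribution undetermined, and this part matters as soon as we draw samples or marginalize missing features.

Peharz et al. (2013) proposed to resolve this freedom in favor of the likelihood. Their maximum-likelihood BN-SVM returns the *most generative* representation of the classifier it learns. They prove that the solution is unique when every child of the class has a covering parent. Khosravi et al. (2019) posed likelihood maximization for a prescribed classifier under the name *conformant learning*, and gave a geometric program for naive Bayes. Both methods relax the normalization constraints to inequalities, following Guo et al. (2005). The covering-parent condition goes back to Wettig et al. (2003). Without it, the conditional likelihood can have non-global local maxima (Roos et al., 2005).

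In this paper, we ask for which structures one may speak of *the* most generative network of a classifier. The classifier is given, for example by maximum margin training, and its posterior is to be preserved exactly. The question is nontrivial because a BN couples its posterior to its feature distribution (Heckerman & Meek, 1997). We are not aware of earlier work on it beyond the covering-parent condition.

We give a complete answer. As an example, take naive Bayes and let its features depend on any number of additional observed covariates, none of which is adjacent to the class. With two classes, the most generative network is always unique. With three classes, it is always unique if and only if no two features share a covariate and every feature with a covariate is binary. The positive results rest on a convexity property specific to two classes: after certain parameters are optimized in the probability domain, the resulting value is convex in the log domain.

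Section 2 fixes the notation. Section 3 states the characterization in Theorems 1 and 2. Section 4 presents the convex program and the hardness result, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background and Notation

A *structure* is a directed acyclic graph $\mathcal G$ together with a finite state space $\mathbf{val}(X)$, of size at least two, for each node. The nodes are the class $C$, which has $K$ states, and the features $\mathbf Z$. We write $\mathbf{Pa}(X)$ for the parents of $X$ and $\mathbf{Fa}(X)=\mathbf{Pa}(X)\cup\{X\}$ for its *family*. A network $\theta$ consists of positive, normalized conditional probability tables (CPTs) and defines a distribution $\mathrm P_\theta$. A *row* of a CPT is the distribution belonging to one parent state. Log-parameters are *sub-normalized* if the exponentials in each row sum to at most one.

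Let a network $\theta^\circ$ be given. A *representation* is a network $\theta$ on the same structure with $\mathrm P_\theta(C|\mathbf Z)=\mathrm P_{\theta^\circ}(C|\mathbf Z)$. All representations have the same probabilistic margin on every sample. For a positive distribution $p$ on $\mathbf{val}(\mathbf Z)$, such as a smoothed empirical distribution, we study the problem

$$
\max_\theta\ L(\theta)=\sum_{\mathbf z}p(\mathbf z)\log \mathrm P_\theta(\mathbf z)\qquad\text{s.t. }\theta\text{ is a representation.}\tag{1}
$$

Among representations, $L$ differs from the joint log-likelihood by a constant, however the samples are labeled (Khosravi et al., 2019). Spreading each sample over all labels makes all counts positive. Hence the superlevel sets in (1) are compact, and a maximizer exists. We call a structure *unambiguous* if the maximizer is unique for all $\theta^\circ$ and $p$, and *ambiguous* otherwise.

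The class and its children are *active*, and all other nodes are *passive*. A passive node that is not a parent of $C$ is *external*. Passive CPTs do not affect the classifier and are optimized separately by their maximum likelihood values. Arcs into passive nodes are therefore irrelevant for our question.

A parent $T$ of $X$ is a *covering parent* if $\mathbf{Pa}(X)\subseteq\mathbf{Fa}(T)$.

**Condition 1** (Wettig et al., 2003). *All children of $C$ have covering parents.*

The argument of Peharz et al. (2013, Theorem 2) shows that structures satisfying Condition 1 are unambiguous.

## 3. The Unambiguous Structures

We split the active nodes into two kinds. The class is *anchored*, and recursively, a class-child is anchored if it has an anchored covering parent. The remaining class-children are *loose*. Condition 1 says that there are no loose nodes.

A *block* is a connected component of the subgraph induced by the loose nodes. Consider the features occurring in the families of a block $b$. Those that also occur in the family of an active node outside $b$ are *shared*, and form the set $\mathbf S_b$. The others are *private*, and form the set $\mathbf V_b$. The set $\mathbf V_b$ consists of the nodes of $b$ and possibly some external nodes.

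A sequence of nodes $Y_1,\dots,Y_r$ is *nested* if $\mathbf{Fa}(Y_j)\subseteq\mathbf{Pa}(Y_{j+1})$ for all $j<r$.

**Condition 2.** *Every block $b$ is a nested sequence $Y_1,\dots,Y_r$ with $\mathbf S_b\subseteq\mathbf{Pa}(Y_1)$.*

A block with one node always meets this requirement. Thus Condition 2 allows us to start from a structure satisfying Condition 1 and attach any number of new class-children, with arbitrary parents among the old nodes.

**Theorem 1.** *For $K=2$, the following are equivalent:*

1. *The structure satisfies Condition 2.*
2. *The structure is unambiguous.*
3. *For all $\theta^\circ$ and $p$, problem (1) has exactly one local maximum.*

With a third class, fewer structures qualify, and the feature cardinalities matter.

**Condition 3.** *At least one of the following holds:*

*(a) The active nodes form a nested sequence.*

*(b) Every block $b$ is a single binary node, and $\mathbf S_b$ lies in the family of an anchored node.*

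**Theorem 2.** *For $K\ge3$, the equivalences of Theorem 1 hold with Condition 3 in place of Condition 2.*

Both conditions can be checked in polynomial time. We have Condition 1 $\Rightarrow$ Condition 3 $\Rightarrow$ Condition 2, and neither implication can be reversed.

## 4. Optimization

### 4.1. Eliminating a Block

Assume Condition 2, and fix a block $b$ and a *context* $\mathbf s\in\mathbf{val}(\mathbf S_b)$. Order $\mathbf V_b$ so that each $Y_j$ is preceded by exactly its private parents. We call a function $\rho$ on $\mathbf{val}(\mathbf V_b)$ *coherent with mass $m$* if it extends to all prefixes $\pi$ of joint states such that $\rho(\emptyset)=m$ and

- $\rho(\pi)=\sum_x\rho(\pi x)$ when the next variable is active;
- $\rho(\pi)=\rho(\pi x)$ for all $x$ when the next variable is passive.

These conditions are linear. They are the sequence-form constraints of game theory (von Stengel, 1996). The positive coherent functions of mass one are exactly the products of CPTs for $Y_1,\dots,Y_r$, and the CPT entries are recovered as $\rho(\pi x)/\rho(\pi)$.

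Let $\rho_c$ and $\rho^\circ_c$ be these products for class $c$, under a representation $\theta$ and under $\theta^\circ$. The ratio $\mathrm P_\theta/\mathrm P_{\theta^\circ}$ does not depend on $c$, and no active CPT outside $b$ involves $\mathbf V_b$. Hence

$$
\rho_c(\mathbf v)=\rho_c^\circ(\mathbf v)\,u(\mathbf v)/m_c\tag{2}
$$

for a positive function $u$ and a positive vector $\mathbf m$, which are unique up to a common factor. The rest of the network interacts with the block only through $\mathbf m$. We therefore define

$$
g(\mathbf m)=\min_{u>0}\Big\{-\sum_{\mathbf v}p(\mathbf v|\mathbf s)\log u(\mathbf v)\ :\ \rho_c^\circ u\text{ is coherent with mass }m_c\text{ for all }c\Big\}.\tag{3}
$$

This is a convex problem with linear constraints, so $g$ is convex in $\mathbf m$. To combine it with the anchored nodes, we need convexity in $\log\mathbf m$.

**Lemma 1.** *Let $K=2$ and $h(a)=g(e^a,1)$. The domain of $h$ is a point or an open interval, and $h$ is strictly convex on it. The minimizer in (3) is unique and continuous in $a$.*

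Lemma 1 also serves for more classes, provided there are distinct classes $c',c''$ and weights $\lambda_c\in[0,1]$ with

$$
\rho_c^\circ=\lambda_c\rho^\circ_{c'}+(1-\lambda_c)\rho^\circ_{c''}\qquad\text{for all }c.\tag{4}
$$

For $K=2$, (4) is trivial. When (4) holds, let $h_{b,\mathbf s}$ be the function of Lemma 1 for the pair $(c',c'')$. Let $\mathcal M_{b,\mathbf s}$ be the convex set of all $\boldsymbol\mu\in\mathbb R^K$ such that

$$
\mu_{c''}=0,\qquad a:=\mu_{c'}\in\operatorname{dom}h_{b,\mathbf s},\qquad \mu_c\ge\log(\lambda_ce^a+1-\lambda_c)\ \ \text{for }c\ne c',c''.\tag{5}
$$

Under Condition 3(b), failure of (4) forces $\mathbf m$ to be a constant vector (see the Appendix). In that case we set $\mathcal M_{b,\mathbf s}=\{\mathbf 0\}$, $a=0$ and $h_{b,\mathbf s}(0)=g(\mathbf 1)$.

### 4.2. The Convex Program

Let $\boldsymbol\omega$ collect the log-parameters of the anchored nodes, and let $\phi_c(\mathbf z)$ indicate the entries selected by $(c,\mathbf z)$. Define

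$$
\psi_c(\mathbf z)=\phi_c(\mathbf z)^T(\boldsymbol\omega-\boldsymbol\omega^\circ)-\sum_b\mu_{b,\mathbf z(\mathbf S_b),c}.
$$

We obtain the convex program

$$
\begin{aligned}
\min_{\boldsymbol\omega,\boldsymbol\mu}\quad&J=-\sum_{\mathbf z}p(\mathbf z)\psi_1(\mathbf z)+\sum_{b,\mathbf s}p(\mathbf s)\,h_{b,\mathbf s}(a_{b,\mathbf s})\\
\text{s.t.}\quad&\psi_1=\dots=\psi_K,\qquad\boldsymbol\omega\text{ sub-normalized},\qquad\boldsymbol\mu_{b,\mathbf s}\in\mathcal M_{b,\mathbf s}.
\end{aligned}\tag{6}
$$

By Möbius inversion, it suffices to impose the equalities at states $\mathbf z$ that agree with a fixed reference state outside one active family. Their number is then at most the total size of the CPTs.

**Theorem 3.** *Assume Condition 2 with $K=2$, or Condition 3(b). Then (6) has a unique solution, and its $\boldsymbol\omega$ is normalized. Together with the minimizers of (3) at $\mathbf m=e^{\boldsymbol\mu}$, it yields the only local maximum of (1). Under Condition 3(a), problem (1) is equivalent to maximizing a strictly concave function under linear constraints.*

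### 4.3. Hardness

A single violation of Condition 2 can make the problem intractable.

**Theorem 4.** *Consider the graph with arcs $C\to X$, $A\to X$, $C\to Y$ and $X\to Y$, where $C$ and $Y$ are binary. The input consists of $\mathbf{val}(A)$, $\mathbf{val}(X)$ and a rational network $\theta^\circ$. The data contain every joint state once. It is NP-hard to approximate the smallest joint negative log-likelihood of a representation within any factor polynomial in the number of CPT entries.*

## 5. Examples

Table 1 lists some consequences of Theorems 1 and 2. Its last three rows show that an unambiguous structure can become ambiguous by deleting one arc or by duplicating one node.

*Table 1.* Is the most generative network always unique? Here $X|AB$ means that $X$ has parents $C,A,B$, and a bare $X$ means that its only parent is $C$. The class is a root, and $E$ is external.

| class-children | $K=2$ | $K\ge3$ |
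|---|---|---|
| naive Bayes, tree-augmented naive Bayes | yes | yes |
| $X\vert E$ | yes | yes |
| $B,\ X\vert E$ | yes | iff $X$ is binary |
| $X\vert E,\ Y\vert E$ | yes | no |
| $A,\ B,\ X\vert AB$ | yes | no |
| $X\vert E,\ Y\vert XE$ | yes | yes |
| $X\vert E,\ Y\vert X$ | no | no |
| $X\vert E,\ Y\vert XE,\ T\vert XE$ | no | no |

Sub-normalization alone does not give the positive results. It fails already for $C\to X\leftarrow E$ with all states in $\{+,-\}$. Let $\theta^\circ$ have a uniform class prior. Let $X$ be uniform when $E=-$, and let $X=C$ with probability $3/4$ when $E=+$. In every representation, the context $E=-$ fixes the prior, which in turn fixes both rows for $E=+$. Now multiply these two rows by $u=(6/5,2/5)$. The classifier is unchanged, and the row sums become $1$ and $3/5$. If $p(X{=}+|E{=}+)=0.9$, the formal likelihood increases, because $0.9\log1.2+0.1\log0.4>0$. Thus the relaxation has a strictly better value than every valid network.

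## 6. Conclusion

We characterized the structures on which selecting the most generative representation of a classifier is a well-defined rule. On these structures, any discriminatively trained network can be post-processed by convex optimization to the highest attainable likelihood, without changing a single margin. Our characterization concerns uniqueness. We proved hardness for one ambiguous graph, and it remains open whether every ambiguous graph leads to a hard problem as the state spaces grow.

## Appendix

### Convexity

*Proof of* **Lemma 1.** The feasible pairs $(u,\mathbf m)$ in (3) form a relatively open convex cone, which contains a point with $u=1$. Its projection $\operatorname{dom}g$ is therefore a ray or an open cone in $\mathbb R^2_{>0}$. Feasibility implies $\rho^\circ_c(\mathbf v)u(\mathbf v)\le m_c$. Hence sublevel sets are compact and the minimum is attained. The minimizer is unique by strict convexity of the objective.

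For each prefix $\pi$, define $g_\pi$ as in (3), using only the completions of $\pi$, the weights $p(\cdot|\pi,\mathbf s)$, and the masses at $\pi$. The preceding remarks apply to $g_\pi$. Moreover, $g_\pi$ is convex and

$$
g_\pi(\beta\mathbf m)=g_\pi(\mathbf m)-\log\beta\qquad(\beta>0).\tag{7}
$$

We show by backward induction that $h_\pi(a)=g_\pi(e^a,1)$ is strictly convex. For a complete state, the domain is a point. Otherwise, abbreviate $g=g_\pi$, $g_x=g_{\pi x}$ and $p_x=p(x|\pi,\mathbf s)$. If the next variable is passive, then $g=\sum_xp_xg_x$, and the claim follows. If it is active, then

$$
g(\mathbf m)=\min\Big\{\sum_xp_xg_x(\mathbf m_x):\sum_x\mathbf m_x=\mathbf m\Big\}.\tag{8}
$$

This is the aggregation of homogeneous utilities studied by Eisenberg (1961).

Fix $\mathbf m\in\operatorname{dom}g$ and a subgradient $-\boldsymbol\nu$ of $g$ at $\mathbf m$, which exists because the domain is relatively open. Put $\alpha_c=\nu_cm_c$. By (7), $\alpha_1+\alpha_2=1$. We claim that for all $\mathbf m'\in\operatorname{dom}g$,

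$$
g(\mathbf m')\ge g(\mathbf m)-\sum_c\alpha_c\log\frac{m'_c}{m_c},\quad\text{strictly unless }\mathbf m'\propto\mathbf m.\tag{9}
$$

This gives $h_\pi$ a strict supporting line at every point, which completes the induction.

*Case 1: some $\nu_c$ is negative.* Put $y_c=m'_c/m_c$. By (7), we may scale $\mathbf m'$ so that $y_1^{\alpha_1}y_2^{\alpha_2}=1$. Since $\alpha_1\notin[0,1]$, Bernoulli's inequality gives $\alpha_1y_1+\alpha_2y_2\le1$, strictly unless $y_1=y_2$. This is the step that needs two classes. The subgradient inequality $g(\mathbf m')\ge g(\mathbf m)+1-\alpha_1y_1-\alpha_2y_2$ now gives (9).

*Case 2: $\boldsymbol\nu\ge0$.* Let $(\mathbf m_x)$ and $(\mathbf m'_x)$ attain (8) for $\mathbf m$ and $\mathbf m'$. Varying one summand shows that $-\boldsymbol\nu/p_x$ is a subgradient of $g_x$ at $\mathbf m_x$. By induction and (7), $g_x$ is convex along the path $\zeta\mapsto\mathbf m_x^{1-\zeta}(\mathbf m'_x)^\zeta$, taken entrywise, and strictly so unless $\mathbf m'_x\propto\mathbf m_x$. Bounding the right derivative at $\zeta=0$ by the subgradient inequality yields

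$$
p_x\big(g_x(\mathbf m'_x)-g_x(\mathbf m_x)\big)\ge-\sum_c\nu_cm_{xc}\log\frac{m'_{xc}}{m_{xc}}.
$$

Sum over $x$ and apply Jensen's inequality,

$$
\sum_xm_{xc}\log\frac{m'_{xc}}{m_{xc}}\le m_c\log\frac{m'_c}{m_c}.
$$

This gives the inequality in (9). Equality requires $\mathbf m'_x=\beta_x\mathbf m_x$ for all $x$. Since some $\nu_c$ is positive, it also requires equality in Jensen's inequality, so all $\beta_x$ coincide. This proves (9).

Finally, $h$ is continuous on its domain. If $a_j\to a$ in the domain, the minimizers therefore stay in a compact set of positive functions. Each limit point is feasible and optimal for $a$, and so equals the unique minimizer. □

*Proof of* **Theorem 3.** Under Condition 3(a), define coherence for the nested sequence of all active nodes, and let $\rho^\circ$ be the product of their CPTs under $\theta^\circ$. The active parts of representations correspond homeomorphically to the positive functions $u$, of the features in the last family, for which $\rho^\circ u$ is coherent with mass one. The objective $\mathbb E_p\log u$ is strictly concave.

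We turn to the other cases, and first justify the remark after (5). Let the block be a binary node, and let $\mathbf w$ be a state of its private parents. Let $\mathbf r_{\mathbf w}\in\mathbb R^K$ list the probabilities of state $1$ under the $K$ classes in $\theta^\circ$. Coherence means that

$$
\mathbf m=u(\mathbf w,1)\,\mathbf r_{\mathbf w}+u(\mathbf w,0)(\mathbf 1-\mathbf r_{\mathbf w})\qquad\text{for all }\mathbf w.
$$

If some feasible $\mathbf m$ is not constant, then every $\mathbf r_{\mathbf w}$ lies in the span of $\mathbf 1$ and $\mathbf m$. Write each $m_c$ as a convex combination of the largest and the smallest entry of $\mathbf m$. The same weights then give (4).

When (4) holds, the constraints in (3) for $c'$ and $c''$ imply coherence for every $c$, with mass $\lambda_cm_{c'}+(1-\lambda_c)m_{c''}$.

Fix the passive CPTs, including those of $\theta^\circ$, at their maximum likelihood values. Every local maximum has these values. Call a feasible point of (6) *tight* if $\boldsymbol\omega$ is normalized and all inequalities in (5) are equalities. By (2),

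$$
\mathrm P_\theta/\mathrm P_{\theta^\circ}=e^{\psi_c}\prod_bu_b .
$$

Thus representations correspond to tight points together with functions $u$ that are feasible in (3). At a local maximum, each $u$ is the minimizer of the convex problem (3), and for such a choice $L(\theta)=L(\theta^\circ)-J$. By Lemma 1, the resulting network depends continuously on the tight point.

Next we construct a *repair* map, extending the renormalization of Wettig et al. (2003) and its analysis by Peharz et al. (2013).

1. For each block, subtract the slack in (5) from $\mu_{b,\mathbf s,c}$. Subtract it also from all entries consistent with $(c,\mathbf s)$ in one anchored log-CPT whose family contains $\mathbf S_b$. For $K=2$ this step is void.
2. Visit the anchored class-children in reverse topological order. Normalize each row by subtracting its log-sum, which is nonpositive. Add this log-sum to all consistent entries in the log-CPT of an anchored covering parent.
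3. Normalize the rows of $C$.

Steps 1 and 2 preserve sub-normalization, all $\psi_c$ and all $a_{b,\mathbf s}$. They pass any slack on until it reaches a row of $C$. Step 3 adds the same nonnegative function to every $\psi_c$, and this function is nonzero if there was any slack. Hence repair is continuous, produces tight points, fixes tight points, and strictly decreases $J$ at all other points.

Let $\xi^*$ be the tight point of a global maximum, and let $\xi$ be that of a local maximum. Suppose $\xi\ne\xi^*$, and consider an interior point of the segment between them. If some $a_{b,\mathbf s}$ differs, Lemma 1 shows that the value of this point is less than $J(\xi)$. Otherwise, tightness implies that $\xi$ and $\xi^*$ differ in a row of $\boldsymbol\omega$. The interior point then has value at most $J(\xi)$, and it is not tight, by strict convexity of the exponential. In both cases its repair has value less than $J(\xi)$.

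Letting the interior point approach $\xi$ contradicts local maximality. So $\xi=\xi^*$. The properties of repair also show that $\xi^*$ is the only solution of (6). □

### Tools for Ambiguity

A *core* is either a single external node, or a nonadjacent pair consisting of an anchored class-child and a second node that is an anchored class-child or a parent of $C$. Nonadjacent nodes are always understood to be distinct.

**Lemma 2.**

*(a) The family of an anchored node consists of anchored nodes and parents of $C$, and contains no core. In particular, a class-child with a loose parent is loose.*

*(b) A set of non-loose nodes containing no core lies in the family of an anchored node.*

*(c) A loose node without loose parents has a core among its parents.*

*Proof.* (a) The claim holds for $C$. If $T$ is an anchored covering parent of $X$, then $\mathbf{Fa}(X)\subseteq\mathbf{Fa}(T)\cup\{X\}$, and $X$ is adjacent to the rest of its family. Induction applies.

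(b) If the set contains no class-child, it lies in $\mathbf{Fa}(C)$. Otherwise, all other members precede its topologically last class-child and are adjacent to it.

(c) Otherwise (b) gives an anchored $T$ with $\mathbf{Pa}(X)\subseteq\mathbf{Fa}(T)$, where $X$ is the loose node. Choose $T$ topologically earliest. If $T\notin\mathbf{Pa}(X)$, then $T\ne C$, and an anchored covering parent of $T$ would be an earlier choice. So $T$ is a covering parent of $X$, and $X$ is anchored, a contradiction. □

A permutation of the states of the variables that preserves $p$ and the classifier maps maximizers of (1) to maximizers. A unique maximizer is therefore *invariant* under it. Each counterexample below exhibits a symmetry for which no invariant representation is optimal.

**Lemma 3.** *An unambiguous structure remains unambiguous when state spaces are made smaller or features are deleted.*

*Proof.* Deleting a feature amounts to giving it one state. Map each large state space onto the small one. Lift a small network by copying rows and splitting the probability of each state evenly among its preimages. Lift $p$ by the same splitting. Lifting is injective, changes $L$ by a constant, and preserves and reflects equality of classifiers. The lifts are exactly the networks invariant under all permutations within preimages. The unique maximizer of a lifted instance is thus a lift. Hence every maximizer of the small instance lifts to it. □

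Unambiguity depends only on the set of positive distributions of a structure. It is therefore preserved when we reverse an arc $T\to X$ with $\mathbf{Pa}(X)=\mathbf{Fa}(T)$, since this leaves the set unchanged (Chickering, 1995).

For two classes $\pm1$, let $t_C$ be the log-odds in the CPT of $C$. For a class-child $X$, let

$$
t_X(x,\cdot)=\log\frac{\theta(x\,|\,C{=}+,\cdot)}{\theta(x\,|\,C{=}-,\cdot)}.
$$

The log-odds $f$ of the classifier is the sum of these terms. A collection of terms comes from a network if and only if each row $t_X(\cdot,\mathbf h)$ of each class-child is *admissible*, meaning that it vanishes or takes both signs. Indeed, this is the condition for some positive distribution to give $e^{t_X}$ mean one. In particular, constant rows vanish.

For a set $\mathbf Q$ of $\pm1$-valued variables, let $\sigma_{\mathbf Q}$ be their product. It is orthogonal to every function that omits a variable of $\mathbf Q$.

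### Two Classes

**Lemma 4.** *Let $K=2$, let $X\to Y$ be an arc between loose nodes, and let $\mathbf Q\subseteq\mathbf{Pa}(X)$ be a core. The structure is ambiguous in each of the following cases. In (b) and (c), we assume $\mathbf Q\subseteq\mathbf{Pa}(Y)$ and $W\in\mathbf{Pa}(Y)\cap\mathbf{Fa}(T)$ for an active node $T$.*

*(a) Some non-loose parent of $X$ is not a parent of $Y$.*

*(b) $W\notin\mathbf{Fa}(X)$, and one of the following holds: (i) $T=C$; (ii) $T=W$ is a class-child nonadjacent to $X$; (iii) $W$ is external, $T$ is nonadjacent to $X$ and $Y$, and $\mathbf Q\not\subseteq\mathbf{Pa}(T)$.*

*(c) $T$ is nonadjacent to $Y$ and $\mathbf Q\subseteq\mathbf{Pa}(T)$. Moreover, either $W=X$, or $W\notin\mathbf{Fa}(X)$ is external and $T$ is nonadjacent to $X$.*

*Proof.* By Lemma 3, we may delete all features not named in a construction and give the others the states $\pm1$. We write $\tau$ for the state of $T$. Unspecified terms $t$ are zero.

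(a) Let $\mathbf P\supseteq\mathbf Q$ be the set of non-loose parents of $X$ other than $C$. The admissible terms

$$
t_X=\sigma_{\mathbf P}+2x,\qquad t_Y=3y-2x
$$

give $f=\sigma_{\mathbf P}+3y$. With $p$ uniform, flipping $x$ is a symmetry. An invariant representation has $t_X=0$. By assumption and Lemma 2(a), no other active family contains $\mathbf P$. The remaining terms are thus orthogonal to $\sigma_{\mathbf P}$ and cannot sum to $f$.

(b) Take

$$
t_X=\sigma_{\mathbf Q}+2x,\qquad t_T=-2w,\qquad t_Y=\mathbb 1(x\ne w)\,(6y-\sigma_{\mathbf Q}-4x),
$$

and in case (iii) add $3\tau$ to $t_T$. These terms are admissible. Apart from the summand $3\tau$, we have $f=\sigma_{\mathbf Q}$ for $x=w$, and $f=6y$ for $x\ne w$. With $p$ uniform, flipping $x$ and $w$ together is a symmetry.

An invariant representation has $t_X=0$, and in case (ii) also $t_T=0$. The variable $y$ occurs only in $t_Y$, and $f$ does not depend on $y$ when $x=w$. So $t_Y=0$ there. Every remaining term omits a variable of $\mathbf Q$. Their sum at $x=w=+$ cannot equal $f$.

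(c) Fix a state $\mathbf q^*$ of $\mathbf Q$. Put $r(+)=4$, $r(-)=\delta=1/10$, $\kappa_+=7/5$ and $\kappa_-=1/5$. Let $f=0$ for $\mathbf q\ne\mathbf q^*$. At $\mathbf q^*$, let

$$
f=\log r(\tau)+\begin{cases}\log r(y)&x=w,\\4y&x\ne w.\end{cases}
$$

This classifier is represented by the terms

$$
t_X=2\log\kappa_x,\qquad t_T=\log\frac{r(\tau)}{\kappa_w},\qquad t_Y=f-t_X-t_T\tag{10}
$$

at $\mathbf q^*$, and zero elsewhere. They are admissible because $\delta<\kappa_x<4$ and $|2\log\kappa_x-\log\kappa_w|<4$.

Under $p$, let $\mathbf Q$ be uniform and independent of the other features. For these features, spread mass $1-\eta$ evenly over the two states with $x=w$ and $y=\tau=-$, and spread mass $\eta$ over all states. Flipping $x$ and $w$ is a symmetry. We compare joint likelihoods with all labels set to $-$.

In any representation and for $\mathbf q\ne\mathbf q^*$, the rows of $t_Y$ and $t_T$ are constant and hence zero. The same then follows for $t_X$. The sum of the other terms depends only on $\mathbf q$, vanishes for $\mathbf q\ne\mathbf q^*$, and is orthogonal to $\sigma_{\mathbf Q}$. So it vanishes at $\mathbf q^*$ too, and $t_X+t_Y+t_T=f$ there. We may therefore replace the rows of $X,Y,T$ at $\mathbf q^*$ by those of (10) without changing the classifier.

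A row with log-ratio $\log(r(\cdot)/\kappa)$ gives state $-$ the probability $(4-\kappa)/(4-\delta)$ under class $-$. In an invariant representation, the rows of $X$ are uniform. For $x=w$, the rows of $Y$ and $T$ then have this form, with parameters $\kappa$ and $1/\kappa$ for some $\kappa>0$. Since $(4-\kappa)(4-1/\kappa)\le9$, the three CPTs contribute at most

$$
(1-\eta)\log\frac{9}{2(4-\delta)^2}
$$

to the expected log-likelihood given $\mathbf q^*$.

Under (10), $X$ is still uniform in class $-$, because $\kappa_+^2+\kappa_-^2=2$. Since $(4-\kappa_+)(4-\kappa_-)=9.88$, the contribution is

$$
(1-\eta)\log\frac{9.88}{2(4-\delta)^2}-O(\eta).
$$

For small $\eta$, no invariant representation is optimal. □

*Proof of* **Theorem 1.** Theorem 3 gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Assume that the structure is unambiguous. We derive Condition 2 in three steps.

*Step 1: every arc $X\to Y$ between loose nodes satisfies $\mathbf{Pa}(X)\subseteq\mathbf{Pa}(Y)$.* Take a counterexample with $X$ earliest in a topological order. Every loose node up to and including $X$ has a core among its parents, either by Lemma 2(c) or by inheritance from a loose parent. By Lemma 4(a), all non-loose parents of $X$ are parents of $Y$. So some loose parent $T$ of $X$ is nonadjacent to $Y$.

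A core $\mathbf Q\subseteq\mathbf{Pa}(T)$ lies in $\mathbf{Pa}(X)$, and hence in $\mathbf{Pa}(Y)$. Keep only $C,\mathbf Q,T,X,Y$. Now $\mathbf{Pa}(X)=\mathbf{Fa}(T)$, and reversing $T\to X$ produces the situation of Lemma 4(c) with $W=X$. This is a contradiction. It follows that every loose node has a core among its parents.

*Step 2: every block is nested.* A connected graph that is not complete contains an induced path on three nodes. Within a block, Step 1 excludes a directed induced path. Lemma 4(c) excludes $Y\leftarrow X\to T$, and Lemma 4(b)(ii) excludes $X\to Y\leftarrow W$. So each block is complete, and it is nested by Step 1.

*Step 3: $\mathbf S_b\subseteq\mathbf{Pa}(Y_1)$.* Suppose $W\in\mathbf S_b\setminus\mathbf{Pa}(Y_1)$. By Lemma 2(a), the nodes of $b$ are private. Hence $r\ge2$ and $W\in\mathbf{Pa}(Y_r)\setminus\mathbf{Fa}(Y_1)$. We apply Lemma 4 to the arc $Y_1\to Y_r$.

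If $W$ is a parent of $C$, case (b)(i) applies. If $W$ is a class-child, it is anchored and nonadjacent to $Y_1$, so (b)(ii) applies. If $W$ is external, it is a parent of a node $T$ in another block, and either (b)(iii) or (c) applies. Each case is a contradiction. □

### Three or More Classes

**Lemma 5.** *The following structures with classes $\{0,1,2\}$ are ambiguous. Features are binary unless stated otherwise.*

*(a) $A\leftarrow C\to B$ or $A\to C\to B$, together with a node $X$ with parents $C,A,B$.*

*(b) Two nodes $X,X'$, each with parents $C$ and $A$, where $A$ is external.*

*(c) $C\to X\leftarrow A$ with $X$ ternary, together with an arc $B\to C$ or $C\to B$.*

*Proof.* In (a) and (c), the two orientations define the same distributions. Binary features take the values $\pm1$.

For (a) and (b), put $R(0,x)=1$, $R(1,x)=\frac54+x$ and $R(2,x)=\frac54-x$. For a positive distribution $u$ on $\{\pm1\}$, let $m_c(u)=\sum_xR(c,x)u(x)$.

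In (a), let the posterior be uniform for $a=b$ and proportional to $R(c,x)$ for $a\ne b$. For $a=b$, the rows of $X$ cannot depend on $c$, so $\mathrm P(c|a,b)$ is uniform. In the two other contexts, the rows have the form $R(c,x)u(x)/m_c(u)$ and $R(c,x)u'(x)/m_c(u')$. There, $\mathrm P(c|a,b)$ is proportional to $m_c(u)$ and $m_c(u')$, respectively. The class odds attainable with $A$ and $B$ independent given $C$ are exactly those that factor into a function of $a$ and a function of $b$. Thus $u,u'$ extend to a representation if and only if

$$
m_c(u)\,m_c(u')=1\qquad\text{for all }c.\tag{11}
$$

In (b), let the posterior be uniform for $a=-$ and proportional to $R(c,x)R(c,x')$ for $a=+$. The first context forces a uniform class prior. In the second, the rows of $X$ and $X'$ have the two forms above, and the requirement is again (11).

The distributions $u=(\frac78,\frac18)$ and $u'=(\frac18,\frac78)$ satisfy (11), with $\mathbf m(u)=(1,2,\frac12)$ and $\mathbf m(u')=(1,\frac12,2)$. So both classifiers have representations. With $p$ uniform, exchanging classes $1$ and $2$ while flipping $x$ (and $x'$) is a symmetry. Invariance forces $u$ and $u'$ to be uniform. Then $m_1(u)m_1(u')=25/16$, which violates (11).

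For (c), use the orientation $B\to C$, and put $q_a=\frac12+\frac a4$. Let

$$
\theta^\circ(C|b)=\Big(\tfrac12,\ \tfrac14+\tfrac b8,\ \tfrac14-\tfrac b8\Big),
$$

and let the rows of $X$ for the classes $0,1,2$ be

$$
\Big(q_a,\tfrac{1-q_a}2,\tfrac{1-q_a}2\Big),\qquad\Big(1-q_a,\tfrac{2q_a}3,\tfrac{q_a}3\Big),\qquad\Big(1-q_a,\tfrac{q_a}3,\tfrac{2q_a}3\Big).
$$

Scale the vector in (2) so that $\mathbf m=(1+\epsilon,\,1-\epsilon+d,\,1-\epsilon-d)$. The three rows are linearly independent, so normalization determines

$$
u(a,\cdot)=\big(1+2a\epsilon,\ \ 1-2a\epsilon+3d/q_a,\ \ 1-2a\epsilon-3d/q_a\big).
$$

The class CPT must be $\theta(c|b)=\theta^\circ(c|b)\,m_c/(1+bd/4)$. Every $(\epsilon,d)$ with $u>0$ gives a representation.

Under $p$, let $A,B,X$ be independent, with $A,B$ uniform and $X\sim(1-2\eta,\eta,\eta)$ for $\eta=10^{-4}$. The gain in likelihood over $\theta^\circ$ is

$$
\ell(\epsilon,d)=\mathbb E_p\log u-\tfrac12\log(1-d^2/16).
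$$

Exchanging classes $1$ and $2$, exchanging the last two states of $X$, and flipping $b$ is a symmetry. It maps $d$ to $-d$. Invariant representations have $\ell(\epsilon,0)=\frac12\log(1-4\epsilon^2)\le0$. However,

$$
\ell(0,d)=\big(\tfrac1{32}-80\eta\big)d^2+O(d^4)>0
$$

for small $d\ne0$. □

*Proof of* **Theorem 2.** By Theorem 3, it remains to derive Condition 3 from unambiguity. Lemma 3 and Theorem 1 give Condition 2. By Lemma 3, we may also take $K=3$. Call the first node of each block its *head*.

By Lemma 5(a), the parents of a head contain no two-node core. By Lemma 2, each head therefore has an external parent, and its non-external parents lie in one anchored family. A shared external node would occur in two blocks, and by Condition 2 it would be a parent of both heads. Lemma 5(b) excludes this. Hence every $\mathbf S_b$ lies in an anchored family.

Suppose Condition 3(b) fails. Then some block $b$ has a head $X$ with at least three states, or has a second node $Y$. Let $A$ be an external parent of $X$.

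Suppose there is a node $B\notin\mathbf{Pa}(X)$ that is a parent of $C$, an anchored class-child, or the head of another block. By Condition 2, $B$ occurs in no family of $b$. Since $A$ is private, it occurs in no active family outside $b$. Keep only $C,A,B,X$ and, if $X$ is binary, $Y$. In the latter case $\mathbf{Pa}(Y)=\mathbf{Fa}(X)$ in the remaining graph, so $(X,Y)$ acts as one variable with at least four states. Lemmas 3 and 5(c) give a contradiction.

Hence $b$ is the only block, and $\mathbf{Pa}(X)$ contains all anchored nodes and all parents of $C$. These nodes contain no core. So each anchored class-child has all parents of $C$ and all earlier anchored nodes among its parents. The anchored nodes in topological order, followed by $b$, therefore form a nested sequence. This is Condition 3(a). □

### Hardness

*Proof of* **Theorem 4.** We reduce from Monotone 3SAT, in which each clause consists of three positive or three negative literals. This problem is NP-complete (Garey & Johnson, 1979, problem LO2). Let the formula have $n\ge4$ variables and $k$ clauses, with both kinds of clause present. The states of $X$ are the variables, and the states of $A$ are the clauses. Let $s_a=\pm1$ be the sign of clause $a$, and let $0<\varepsilon<1/2$.

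Choose $\theta^\circ$ with $t^\circ_C=0$, $t^\circ_Y=y\log4$ and $t^\circ_X(x,a)=s_a\log r_a(x)$. Here $r_a(x)=1+\varepsilon$ if $x$ occurs in $a$, and $r_a(x)=1/64$ otherwise. Rows that are constant inside the clause and constant outside it realize these ratios with rational entries. Comparing the arguments of the three terms shows that every representation has the form

$$
t_X=t_X^\circ+\gamma(x),\qquad t_Y=y\log4-\gamma(x)-t_C
$$

for some function $\gamma$. Let $\ell^*$ be the optimal joint negative log-likelihood per sample.

Suppose the formula is satisfiable. Take $t_C=0$ and $\gamma(x)=\pm\log2$ according to a satisfying assignment. In each row, the ratios $e^{s_at_X}$ or $e^{t_Y}$ lie in $[1/128,8]$. One of them is at least $2$, and one is at most $1/2$. Spread mass $1/16$ uniformly over the row, and divide the rest between these two entries so that the mean ratio is one. This is possible because the remaining mass must have a mean ratio in $[8/15,16/15]$. Multiplying by the ratios gives the row of the other class. All entries are at least $1/(2048n)$, so

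$$
\ell^*\le\log(2k)+2\log(2048n).\tag{12}
$$

Suppose the formula is unsatisfiable, and take any representation. Admissibility of $t_Y$ gives $\max\gamma-\min\gamma<\log16$. The row of a positive clause gives $\max\gamma\ge-\log2$, and the row of a negative clause gives $\min\gamma\le\log2$. Hence $|\gamma|\le\log32$.

The assignment that makes $x$ true exactly when $\gamma(x)>0$ violates some clause $a$. In its row, $e^{s_at_X}$ is at most $1+\varepsilon$ inside the clause and at most $1/2$ outside. This ratio has mean one under class $-s_a$. The states outside the clause therefore have total probability at most $2\varepsilon$ under that class. Each triple $(c,a,x)$ has frequency $1/(2kn)$, so

$$
\ell^*\ge\frac1{2kn}\log\frac1{2\varepsilon}.\tag{13}
$$

Take $\varepsilon=2^{-D}$, where $D$ is a sufficiently large polynomial in $kn$. The input has polynomial length, and the ratio of (13) to (12) exceeds any prescribed polynomial in the number of CPT entries. □
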